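# UNIQUENESS OF TENSOR TRAIN PARALIND MODELS BY BLOCKWISE SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when the cores of a tensor train (TT) determine a polyadic decomposition with linearly dependent loadings, known as a PARALIND model. The modes are divided into fixed blocks. We prove that the decomposition is unique if every set of at least two terms satisfies a rank inequality in some block. No loading matrix needs full column rank, and terms that are proportional on a block are counted only once there. With one block the condition is that of Lovitz and Petrov. With several blocks it covers models of order $3T$ and rank $5^T$ in which their condition, under any grouping of the modes, can hold only for a fraction of the terms that is exponentially small in $T$. We also give a partial uniqueness condition. Under the full condition, if the blocks are known, a randomized algorithm recovers the loadings from exact TT-cores. Its cost, in exact arithmetic with root finding, is polynomial in the order, the rank and the largest product of the dimensions within a block.

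***Index Terms***— Tensor train, PARALIND, identifiability, Dilworth truncation

## 1. INTRODUCTION

The canonical polyadic decomposition (CPD) [1] writes a tensor as a shortest sum of rank-one terms. Its use in data analysis rests on uniqueness theorems such as Kruskal's [2, 3]. Linear dependencies among the loadings, described by the PARALIND model [4], weaken these theorems considerably. At high order there is also a storage problem, which the tensor train decomposition (TTD) [5] avoids.

Zniyed, Miron, Boyer and Brie [6], building on the uni-mode results of [7], showed that the TT-cores determine a PARALIND model under three assumptions. The two end loading matrices have full column rank, their neighbours have Kruskal rank at least two, and the others have rank at least two.

Stronger criteria are known for general CPDs. Domanov and De Lathauwer [8] relaxed Kruskal's condition at order three, and Kothari, Moitra and Wein [9] obtained a third-order criterion from Koszul–Young flattenings. At any order, Lovitz and Petrov [10] replaced Kruskal ranks by one rank inequality for each set of terms. Their theorem contains the full uniqueness results of [2, 3, 6]. Recently, Sivan [11] gave a recovery algorithm under their condition, polynomial in the number of tensor entries, and Blomenhofer and Lovitz [12] proved that Kruskal's condition also determines the border rank.

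The inequality of [10] compares a sum of ranks with the number of terms. This is wasteful when many terms share their loadings on a group of modes. In this work we replace it by an inequality that involves one block of modes at a time and only has to separate clusters of terms. Other blocks may then separate the terms inside each cluster. The numbers of terms allowed by the different blocks are thereby multiplied.

Two tools are borrowed. The skew-symmetric matrix attached to one block, its analysis through Lovász's formula [13], and the eigenvalue step of our algorithm come from [11]. Taking Kronecker products of such matrices to bound the rank is an idea of Christandl, Jensen and Zuiddam [14]; see also [15] on minimal decompositions of outer products. Our contributions are the blockwise condition, the proof that it forces uniqueness, and the recursion on the TT-cores.

The notation is as follows. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $[R]=\{1,\dots,R\}$. The outer and Kronecker products are $\circ$ and $\otimes$. The matrix $\boldsymbol P[S]$ consists of the columns of $\boldsymbol P$ indexed by $S$. A property is *generic* if it holds outside a proper algebraic set.

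## 2. PARALIND, TTD AND BLOCKS OF MODES

### 2.1. The model and its train

Consider a tensor of size $N_1\times\dots\times N_Q$,

$$\boldsymbol{\mathcal X}=\sum_{r=1}^R\boldsymbol{\mathcal X}_r,\qquad \boldsymbol{\mathcal X}_r=\boldsymbol p_{1,r}\circ\dots\circ\boldsymbol p_{Q,r}.\tag{1}$$

The loading matrices $\boldsymbol P_q=[\boldsymbol p_{q,1},\dots,\boldsymbol p_{q,R}]$ have no zero column. Any other linear dependency is allowed, in every mode. We write $\boldsymbol{\mathcal X}_S=\sum_{r\in S}\boldsymbol{\mathcal X}_r$.

A TTD expresses each entry of $\boldsymbol{\mathcal X}$ as a product $\boldsymbol G_1(n_1)\cdots\boldsymbol G_Q(n_Q)$ of slices of the cores. Exact rounding turns any train into a minimal one, whose TT-ranks are ranks of unfoldings of $\boldsymbol{\mathcal X}$ [5]. These are at most $R$ for every ordering of the modes. The cores determine $\boldsymbol{\mathcal X}$, so they determine every loading matrix that is unique in (1).

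### 2.2. Splitting by a block

Fix a partition of the modes into *blocks* $B_1,\dots,B_T$, each with at least two modes. For a block $B$ and a nonempty set $S\subseteq[R]$, put

$$g_B(S)=2+\sum_{q\in B}\big(\operatorname{rank}\boldsymbol P_q[S]-1\big).$$

**Definition 1.** *The block $B$ splits $S$ if there is a partition of $S$ into $k\ge2$ nonempty parts with*

$$g_B(S_1)+\dots+g_B(S_k)<g_B(S).\tag{2}$$

*It weakly splits $S$ if this holds with $\le$ in place of $<$.*

A partition of $S$, possibly with one part, is *optimal* for $B$ if it minimizes the *cost* $\sum_j g_B(S_j)$. An optimal partition with the fewest parts is called *coarsest*. Thus $B$ weakly splits $S$ exactly when some optimal partition has several parts. It splits $S$ exactly when a coarsest one does.

### 2.3. Skew unfoldings and the rank of the model

Fix a block $B$ with $b$ modes. Let $V=\bigoplus_{q\in B}\mathbb K^{N_q}=\mathbb K^D$, and let $\boldsymbol Z$ be a $(b-2)\times D$ matrix. Given nonzero vectors $\boldsymbol y_q$, $q\in B$, with outer product $y$, let $\boldsymbol Y$ be the $D\times b$ block diagonal matrix formed by the $\boldsymbol y_q$. Following [11], define a $D\times D$ matrix by

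$$\boldsymbol u^{\mathsf T}\boldsymbol\Omega_{\boldsymbol Z}(y)\,\boldsymbol v=\det\left(\begin{bmatrix}\boldsymbol u^{\mathsf T}\\ \boldsymbol v^{\mathsf T}\\ \boldsymbol Z\end{bmatrix}\boldsymbol Y\right).\tag{3}$$

This is linear in each $\boldsymbol y_q$, so $\boldsymbol\Omega_{\boldsymbol Z}$ extends linearly to all tensors on the modes of $B$. Set

$$F(y)=\operatorname{range}\boldsymbol Y,\qquad F(S)=\bigoplus_{q\in B}\operatorname{range}\boldsymbol P_q[S],\qquad L(\cdot)=F(\cdot)\cap\ker\boldsymbol Z .$$

We write $F(r)$ and $L(r)$ when $S=\{r\}$. For generic $\boldsymbol Z$,

$$\dim L(S)=\dim F(S)-(b-2)=g_B(S).$$

**Lemma 1** (after [11])**.** *The matrix $\boldsymbol\Omega_{\boldsymbol Z}(y)$ is zero if $\operatorname{rank}\boldsymbol{ZY}<b-2$. Otherwise it has rank two, with row and column space $L(y)$. A tensor $w$ such that $\boldsymbol\Omega_{\boldsymbol Z}(w)=0$ for generic $\boldsymbol Z$ is zero.*

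*Proof.* The first claim is clear from (3). For the second, complete a basis $\boldsymbol l_1,\boldsymbol l_2$ of $L(y)$ to a basis of $F(y)$ by the columns of a matrix $\boldsymbol C$. In this basis the determinant is block triangular. Hence, for every $\boldsymbol Z'$ vanishing on $L(y)$,

$$\boldsymbol\Omega_{\boldsymbol Z'}(y)=c\,\det(\boldsymbol Z'\boldsymbol C)\,(\boldsymbol l_1\boldsymbol l_2^{\mathsf T}-\boldsymbol l_2\boldsymbol l_1^{\mathsf T}),\tag{4}$$

where $c\ne0$ does not depend on $\boldsymbol Z'$. Take $\boldsymbol Z'=\boldsymbol Z$, for which the determinant is nonzero.

In the last claim, $\boldsymbol\Omega_{\boldsymbol Z}(w)$ is polynomial in $\boldsymbol Z$ and so vanishes for all $\boldsymbol Z$. Taking for $\boldsymbol u$, $\boldsymbol v$ and the rows of $\boldsymbol Z$ one coordinate vector from each summand of $V$ gives any chosen entry of $w$. □

We use the following formula of Lovász [13], stated for arbitrary codimension as in [16, 11]. If $F_1,\dots,F_k\subseteq\mathbb K^D$ are subspaces of dimension greater than $d$, and $\boldsymbol Z$ is a generic $d\times D$ matrix, then

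$$\dim\sum_{j=1}^k(F_j\cap\ker\boldsymbol Z)=\min_{\pi}\sum_{I\in\pi}\Big(\dim\sum_{j\in I}F_j-d\Big),\tag{5}$$

where $\pi$ runs over the partitions of $[k]$. The next lemma extends the use made of (5) in [11, Lemma 3.5] from single terms to clusters.

**Lemma 2.** *Let $S_1,\dots,S_k$ be an optimal partition of $S$ for $B$, and let $G\subseteq V$ be a subspace of dimension at least $b$. For generic $\boldsymbol Z$:*

*(a) $\sum_{r\in S}L(r)=L(S_1)\oplus\dots\oplus L(S_k)$.*

*(b) If the partition is coarsest and $G\cap\ker\boldsymbol Z\subseteq\sum_{r\in S}L(r)$, then $G\subseteq F(S_j)$ for some $j$.*

*Proof.* Let $\mu=\sum_jg_B(S_j)=\sum_j\dim L(S_j)$. By (5), the space $\sum_{r\in S}L(r)$ has dimension $\mu$. It is contained in $\sum_jL(S_j)$, which proves (a).

For (b), apply (5) to the family $F(S_1),\dots,F(S_k),G$. The left side is still $\mu$, so some partition of this family has cost $\mu$. Deleting $G$ from its class gives a partition of $S$ into unions of the $S_j$, of cost at most $\mu$. By optimality, the deletion does not lower the cost. In particular $G$ was not alone in its class, since such a class costs at least two.

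The resulting partition of $S$ is optimal. It cannot have fewer than $k$ parts, so it is $S_1,\dots,S_k$. The class of $G$ was therefore $\{F(S_j),G\}$ for some $j$, and $\dim(F(S_j)+G)=\dim F(S_j)$. □

Now choose one matrix $\boldsymbol Z_i$ for each block, and mark the objects of block $B_i$ with the index $i$. For a rank-one tensor $\boldsymbol{\mathcal Y}$ with factor $y_i$ on block $B_i$, put

$$\boldsymbol\Omega(\boldsymbol{\mathcal Y})=\bigotimes_{i=1}^T\boldsymbol\Omega_{\boldsymbol Z_i}(y_i),\qquad \mathcal L(\boldsymbol{\mathcal Y})=\bigotimes_{i=1}^TL_i(y_i).$$

Again $\boldsymbol\Omega$ extends linearly. By Lemma 1, $\operatorname{rank}\boldsymbol\Omega(\boldsymbol{\mathcal Y})\le2^T$. For generic $\boldsymbol Z_i$ equality holds, and both the row and the column space are $\mathcal L(\boldsymbol{\mathcal Y})$.

**Theorem 1** (Rank of TT-PARALIND)**.** *Suppose that every $S\subseteq[R]$ with $|S|\ge2$ is weakly split by some block. Then, for generic $\boldsymbol Z_1,\dots,\boldsymbol Z_T$ and every nonempty $S$,*

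$$\operatorname{range}\boldsymbol\Omega(\boldsymbol{\mathcal X}_S)=\bigoplus_{r\in S}\mathcal L(\boldsymbol{\mathcal X}_r).\tag{6}$$

*In particular $\boldsymbol{\mathcal X}$ has rank $R$, and it is not a limit of tensors of smaller rank.*

*Proof.* Suppose that $\sum_{r\in S}\boldsymbol v_r=0$ with $0\ne\boldsymbol v_r\in\mathcal L(\boldsymbol{\mathcal X}_r)$, where $S$ is nonempty and as small as possible. Then $|S|\ge2$, so some block $B_i$ has an optimal partition $S_1,\dots,S_k$ with $k\ge2$. The vector $\sum_{r\in S_j}\boldsymbol v_r$ lies in

$$V_1\otimes\dots\otimes L_i(S_j)\otimes\dots\otimes V_T .$$

These $k$ spaces are independent by Lemma 2(a). Hence $\sum_{r\in S_1}\boldsymbol v_r=0$, contrary to the choice of $S$.

The matrices $\boldsymbol\Omega(\boldsymbol{\mathcal X}_r)$ thus have independent column spaces and independent row spaces, which gives (6). In particular $\operatorname{rank}\boldsymbol\Omega(\boldsymbol{\mathcal X})=2^TR$. For a sum of fewer than $R$ rank-one tensors, or a limit of such sums, this rank is at most $2^T(R-1)$. □

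## 3. UNIQUENESS OF THE TT-PARALIND MODEL

The decomposition (1) is *unique* if $\boldsymbol{\mathcal X}$ has rank $R$ and every decomposition with $R$ terms consists of the $\boldsymbol{\mathcal X}_r$ in some order. Lovitz and Petrov [10, Theorem 2] proved uniqueness when

$$2|S|\le1+\sum_{q=1}^Q\big(\operatorname{rank}\boldsymbol P_q[S]-1\big)\tag{7}$$

for every $S$ with $|S|\ge2$. Their reshaped version [10, Theorem 11] allows the modes to be grouped first, differently for each $S$. The loading matrix of a group is then the Khatri–Rao product of those of its members.

Inequality (7) is the case of (2) with a single block and a partition into singletons. To treat the general case, we first locate each term of a competing decomposition.

**Lemma 3.** *Assume the hypothesis of Theorem 1. Let $\boldsymbol{\mathcal X}=\sum_{s=1}^R\boldsymbol{\mathcal Y}_s$ with $\boldsymbol{\mathcal Y}_s=\boldsymbol y_{1,s}\circ\dots\circ\boldsymbol y_{Q,s}$. For generic $\boldsymbol Z_i$, the spaces $\mathcal L(\boldsymbol{\mathcal Y}_s)$ are independent and of dimension $2^T$. Moreover, for each $s$ there is a nonempty set $S$, split by no block, such that*

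$$\mathcal L(\boldsymbol{\mathcal Y}_s)\subseteq\bigoplus_{r\in S}\mathcal L(\boldsymbol{\mathcal X}_r)\tag{8}$$

*and $\boldsymbol y_{q,s}\in\operatorname{range}\boldsymbol P_q[S]$ for all $q$.*

*Proof.* The $\boldsymbol{\mathcal Y}_s$ are nonzero by Theorem 1. They are fixed before the $\boldsymbol Z_i$ are chosen, so the finitely many genericity requirements below can all be met.

The matrix $\boldsymbol\Omega(\boldsymbol{\mathcal X})$ has rank $2^TR$ and is the sum of the $R$ matrices $\boldsymbol\Omega(\boldsymbol{\mathcal Y}_s)$, each of rank $2^T$. Its range is therefore the direct sum of the $\mathcal L(\boldsymbol{\mathcal Y}_s)$. By (6), inclusion (8) holds with $S=[R]$. Fix $s$, and choose $S$ minimal such that (8) holds.

Consider any block $B_i$, and let $y_i$ be the factor of $\boldsymbol{\mathcal Y}_s$ on it. Contracting (8) with linear forms on all tensor factors except the $i$-th gives

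$$L_i(y_i)\subseteq\sum_{r\in S}L_i(r).$$

Let $S_1,\dots,S_k$ be a coarsest optimal partition of $S$ for $B_i$. Lemma 2(b), with $G=F_i(y_i)$, gives $F_i(y_i)\subseteq F_i(S_j)$ for some $j$. Hence $L_i(y_i)\subseteq L_i(S_j)$.

By Lemma 2(a), some linear map of $V_i$ is the identity on $L_i(S_j)$ and zero on the other $L_i(S_l)$. Apply it to the $i$-th tensor factor in (8). It fixes $\mathcal L(\boldsymbol{\mathcal Y}_s)$ and the $\mathcal L(\boldsymbol{\mathcal X}_r)$ with $r\in S_j$, and it annihilates those with $r\in S\setminus S_j$. So (8) holds for $S_j$, and minimality gives $S_j=S$.

Thus $B_i$ does not split $S$. Also $F_i(y_i)\subseteq F_i(S)$, which says that $\boldsymbol y_{q,s}\in\operatorname{range}\boldsymbol P_q[S]$ for $q\in B_i$. The block was arbitrary. □

**Theorem 2** (Partial uniqueness)**.** *Fix a mode $q$. Suppose that*

- *every $S\subseteq[R]$ with $|S|\ge2$ is weakly split by some block, and*
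- *every $S\subseteq[R]$ with $\operatorname{rank}\boldsymbol P_q[S]\ge2$ is split by some block.*

*Then $\boldsymbol{\mathcal X}$ has rank $R$, and its TT-cores determine $\boldsymbol P_q$ up to permutation and scaling of the columns.*

*Proof.* Divide $[R]$ into classes of proportional columns of $\boldsymbol P_q$, and take any decomposition with $R$ terms. For each $s$, the set given by Lemma 3 is split by no block, so it lies in one class $C$. Then $\boldsymbol y_{q,s}$ is proportional to the columns of that class, and $\mathcal L(\boldsymbol{\mathcal Y}_s)\subseteq\bigoplus_{r\in C}\mathcal L(\boldsymbol{\mathcal X}_r)$.

Comparing dimensions, at most $|C|$ indices $s$ are assigned to $C$. There are $R$ indices in all, so each class receives exactly $|C|$. □

**Theorem 3** (Full uniqueness)**.** *Suppose that every $S\subseteq[R]$ with $|S|\ge2$ is split by some block. Then the decomposition (1) is unique. In particular, the TT-cores determine $\boldsymbol P_1,\dots,\boldsymbol P_Q$ up to a common permutation and scaling of the columns.*

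*Proof.* The rank is $R$ by Theorem 1. In Lemma 3 the set $S$ must now be a singleton $\{r(s)\}$, so $\boldsymbol{\mathcal Y}_s=\lambda_s\boldsymbol{\mathcal X}_{r(s)}$. The $\boldsymbol{\mathcal X}_r$ are linearly independent, because the matrices $\boldsymbol\Omega(\boldsymbol{\mathcal X}_r)$ have independent nonzero column spaces. From $\sum_s\lambda_s\boldsymbol{\mathcal X}_{r(s)}=\sum_r\boldsymbol{\mathcal X}_r$ it follows that $s\mapsto r(s)$ is a bijection and that every $\lambda_s$ equals one. □

Let $n_B(S)$ be the number of tensors $\circ_{q\in B}\,\boldsymbol p_{q,r}$, $r\in S$, that are distinct up to scaling.

**Corollary 1** (Repeated loadings count once)**.** *The decomposition (1) is unique if, for every $S$ with $|S|\ge2$, some block $B$ satisfies*

$$4\le2\,n_B(S)\le1+\sum_{q\in B}\big(\operatorname{rank}\boldsymbol P_q[S]-1\big).\tag{9}$$

*Proof.* Partition $S$ into its $n_B(S)$ classes of terms that are proportional on $B$. Each class has $g_B=2$, so (9) gives (2). □

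## 4. DISCUSSION

### 4.1. Less restrictive conditions

**Earlier conditions as special cases.** Suppose that $\boldsymbol P_1$ and $\boldsymbol P_Q$ have full column rank. A block containing the modes $1$, $Q$ and a third mode $q$ satisfies

$$g_B(S)\ge2|S|+\operatorname{rank}\boldsymbol P_q[S]-1 .$$

With partitions into singletons, Theorem 2 gives the partial uniqueness theorem of [6]. Theorem 3, with $q=2$, gives its full uniqueness theorem.

For $T=1$, the hypothesis of Theorem 3 is equivalent to (7) holding for all $S$ with $|S|\geq 2$. One direction was noted in Section 3. For the other, induction on $|S|$ in (2) gives $g_B(S)>2|S|$ whenever $|S|\ge2$.

**An exponential gap.** Take $T$ blocks of three modes, all of dimension four. For each mode $q$, choose five vectors $\boldsymbol a_{q,1},\dots,\boldsymbol a_{q,5}$, any four of which are independent. For arbitrary nonzero weights $\lambda_{\boldsymbol r}$, let

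$$\boldsymbol{\mathcal X}=\sum_{\boldsymbol r\in[5]^T}\lambda_{\boldsymbol r}\ \mathop{\circ}_{i=1}^T\big(\boldsymbol a_{3i-2,r_i}\circ\boldsymbol a_{3i-1,r_i}\circ\boldsymbol a_{3i,r_i}\big).\tag{10}$$

Here $Q=3T$ and $R=5^T$. On any set of at least two terms, some index $r_i$ takes $n\in\{2,3,4,5\}$ values. Since $2n\le3\min(n,4)-2$, Corollary 1 shows that (10) is unique.

Now consider a group $J$ of modes. Its Khatri–Rao product has rank

$$d_J=\prod_{i=1}^T\delta(|J\cap B_i|),\qquad\delta(0)=1,\quad\delta(1)=4,\quad\delta(2)=\delta(3)=5 .$$

Disjoint groups satisfy $d_Jd_{J'}\le20^T$. In any grouping, all groups except possibly one therefore have rank at most $20^{T/2}$. The remaining group has rank at most $|S|$ on a set $S$. So the reshaped form of (7) can hold for $S$ only if

$$|S|\le(Q-1)\,20^{T/2}=(3T-1)\,(4/5)^{T/2}\,R .\tag{11}$$

The gap is already present for $T=2$. For the full set of 25 terms, the right side of (7) is at most 46 over all groupings, while 50 is needed.

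Third-order criteria meet a similar obstacle. If the $R$ terms form a CPD of a third-order reshaping of (10), the complement of each of the three groups must have rank $5^T$. Each group then has rank at most $4^T$. The criteria of [2, 8, 9] force $R$ to be at most twice the largest of these three ranks, so they fail for $T\ge4$.

**Groupings that depend on the set.** Theorem 3 can be combined with [10, Theorem 11]. By (10) and (11), the resulting criterion is strictly more general than that theorem.

**Corollary 2.** *Suppose that for every $S$ with $|S|\ge2$ the modes can be grouped so that either (7) holds for $S$, or the terms of $\boldsymbol{\mathcal X}_S$ satisfy the hypothesis of Theorem 3 for some choice of blocks. Then (1) is unique.*

*Proof.* We adapt the argument of [10]. Let $\boldsymbol{\mathcal X}=\sum_{s\le R'}\boldsymbol{\mathcal Y}_s$ with $R'\le R$ nonzero rank-one terms. Partition the $\boldsymbol{\mathcal X}_r$ and the $-\boldsymbol{\mathcal Y}_s$ into minimal nonempty families with zero sum. Consider a family that consists of the $\boldsymbol{\mathcal X}_r$, $r\in S$, and at most $|S|$ other terms.

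Suppose that $|S|\ge2$. By [10, Corollary 10], any $n\ge 2$ rank-one tensors whose mode ranks $d_q$ satisfy $n\le1+\sum_q(d_q-1)$ divide into two nonempty families with independent spans. If (7) holds for $S$, this contradicts minimality. In the other case, Theorem 3 produces a pair with zero sum inside the family, which also contradicts minimality.

Such a family is therefore a pair $\{\boldsymbol{\mathcal X}_r,-\boldsymbol{\mathcal Y}_s\}$. No family has more terms from (1) than from the other decomposition. Since $R'\le R$, all families are such pairs. □

**The constants in (2) are sharp.** Take $R=2$ and one block. If the two terms are nonproportional in exactly two modes, the pair is weakly split. Its sum is essentially a rank-two matrix, whose decomposition is not unique. If they are nonproportional in exactly one mode, the weak inequality fails by one and the sum has rank one.

### 4.2. Estimation from the TT-cores

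The matrix $\boldsymbol\Omega(\boldsymbol{\mathcal X})$ has size exponential in $T$, but it is needed only in the proofs. The loadings can be computed by working on one block at a time. As in [11], we assume exact arithmetic, exact root finding for univariate polynomials, and random draws from continuous distributions. Let $M=\max_i\prod_{q\in B_i}N_q$.

**Theorem 4** (Recovery)**.** *Assume the hypothesis of Theorem 3. Given the blocks and a minimal TTD of $\boldsymbol{\mathcal X}$, with the modes in any order, the terms of (1) can be recovered with probability one in a number of operations polynomial in $Q$, $R$ and $M$.*

*Proof.* First make each block consecutive by $O(Q^2)$ exchanges of adjacent modes. An exchange contracts two cores and factors them again. After rounding, the TT-ranks are at most $R$. Then contract the cores of each block into one core, of size at most $R\times M\times R$.

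Suppose that we hold a minimal train of $\boldsymbol{\mathcal X}_S$ for an unknown set $S$, starting with $S=[R]$. By Theorem 1 this tensor has rank $|S|$. If it has rank one, we factor it and output it. Otherwise we perform the following steps for each block $B$. Let $S_1,\dots,S_k$ be a coarsest optimal partition of $S$ for $B$.

*Step 1.* Draw $\boldsymbol Z$ at random and compute

$$W=\sum_w\operatorname{range}\boldsymbol\Omega_{\boldsymbol Z}(w),$$

where $w$ runs over the at most $R^2$ mode-2 fibres of the core of $B$. We claim that $W=\sum_{r\in S}L(r)$.

As the train is minimal, these fibres span the column space of the unfolding of $\boldsymbol{\mathcal X}_S$ whose rows are indexed by $B$. They are thus combinations of the factors of the $\boldsymbol{\mathcal X}_r$ on $B$, which gives $W\subseteq\sum_{r\in S}L(r)$. Conversely, the range of $\boldsymbol\Omega(\boldsymbol{\mathcal X}_S)$ lies in $V_1\otimes\dots\otimes W\otimes\dots\otimes V_T$, so (6) gives $L(r)\subseteq W$. By Lemma 2(a), $W=\bigoplus_jL(S_j)$.

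*Step 2.* Draw a $(b-2)\times D$ matrix $\boldsymbol Z'$ at random among those vanishing on $W$. Both $\boldsymbol Z$ and $\boldsymbol Z'$ induce maps from

$$\bar F_j=(F(S_j)+W)/W$$

to $\mathbb K^{b-2}$. The first is bijective, since $F(S_j)\cap\ker\boldsymbol Z\subseteq W$. Let $\rho_j$ be the determinant of the second divided by that of the first. By (4), the factor $x$ on $B$ of any term indexed by $S_j$ satisfies

$$\boldsymbol\Omega_{\boldsymbol Z'}(x)=\rho_j\,\boldsymbol\Omega_{\boldsymbol Z}(x).\tag{12}$$

The spaces $\bar F_j$ are distinct. Indeed, if $\bar F_j=\bar F_l$ with $j\ne l$, then $G=F(S_j)+F(S_l)$ satisfies $G\cap\ker\boldsymbol Z\subseteq W$. Lemma 2(b) would then put both $L(S_j)$ and $L(S_l)$ inside one $L(S_h)$, contrary to Lemma 2(a).

For $j\neq l$, some admissible $\boldsymbol Z'$ is therefore bijective on $\bar F_j$ and singular on $\bar F_l$. So $\rho_j-\rho_l$ is a nonzero polynomial in $\boldsymbol Z'$, and the $\rho_j$ are distinct with probability one.

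*Step 3.* Solve the linear equations $\boldsymbol\Phi\,\boldsymbol\Omega_{\boldsymbol Z}(w)=\boldsymbol\Omega_{\boldsymbol Z'}(w)$, over all fibres $w$, for an operator $\boldsymbol\Phi$ on $W$. By (12), multiplication by $\rho_j$ on each $L(S_j)$ is a solution. It is the only one, by the definition of $W$. The eigenspaces of $\boldsymbol\Phi$ are thus the $L(S_j)$.

For generic $\boldsymbol Z$, the projection of $L(r)$ on the summand $\mathbb K^{N_q}$ of $V$ is the line spanned by $\boldsymbol p_{q,r}$. Projecting $L(S_j)$ therefore yields $U_{q,j}=\operatorname{range}\boldsymbol P_q[S_j]$.

*Step 4.* The spaces $U_j=\bigotimes_{q\in B}U_{q,j}$ are independent. To see this, let $\sum_jw_j=0$ with $w_j\in U_j$. The range of $\boldsymbol\Omega_{\boldsymbol Z}(w_j)$ lies in $L(S_j)$. Lemma 2(a) gives $\boldsymbol\Omega_{\boldsymbol Z}(w_j)=0$ for generic $\boldsymbol Z$, and Lemma 1 gives $w_j=0$.

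Project the fibres of the core of $B$ onto $U_j$ along the other $U_l$, and leave the other cores unchanged. This gives a train of $\boldsymbol{\mathcal X}_{S_j}$, which we round.

By hypothesis, some block yields $k\ge2$. We select one such block and recurse on its $k$ trains. The recursion visits at most $2R-1$ sets, and all matrices involved have size polynomial in $Q$, $R$ and $M$. □

For one block, this is the polynomial-time guarantee of [11]. For blocks with a bounded number of modes, the cost is polynomial in $Q$, $R$ and $\max_qN_q$. This covers (10), where $M=64$. It also covers the full uniqueness setting of [6], where blocks of at most four modes suffice. The choice of mode ordering, raised as a difficulty in [6], plays no role here.

### 4.3. Perspectives

1. In Theorem 3 the block may depend on $S$, but it is drawn from one fixed partition of the modes. We do not know whether overlapping blocks can be allowed, or whether suitable blocks can be found efficiently from the cores.

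2. Theorem 4 concerns exact data. Its behaviour for noisy or truncated cores remains to be analysed.

## 5. CONCLUSION

A PARALIND model is determined by its TT-cores when, for a fixed division of the modes into blocks, every set of at least two terms is split by some block. This condition contains those of [6] and [10, Theorem 2]. On the family (10), it certifies exponentially more terms than any reshaping of the Lovitz–Petrov condition. Weaker forms give the rank and the uniqueness of a single loading matrix. Under the full condition, with known blocks of bounded order, the loadings can be recovered from exact cores in polynomially many operations.
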